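# Accelerated Gradient Methods under Bregman Strong Convexity: A Short Proof from a Single Lower Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Saha and Vishwanathan extended Nesterov's accelerated gradient method to composite objectives in which both terms may be strongly convex relative to a Bregman prox-function. We give a short proof of their main theorem, for the same iterates and under the same hypotheses, with slightly better constants. The proof merges the two terms into one lower model. This reduces the update rule to a weighted average of two points, and the induction to four lines in which neither the gradient nor the regularizer appears. The same four lines cover the 1-memory method, backtracking, and the duality gap.

## 1. Introduction

Many learning methods choose a model by minimizing a smooth risk $f$ plus a regularizer $\Psi$:

$$\min_x\; J(x):=f(x)+\Psi(x). \tag{1}$$

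The regularizer is often strongly convex in a non-Euclidean geometry, as the entropy is on the simplex. Zhang, Saha and Vishwanathan [1] showed how accelerated gradient methods based on estimate functions (AGM-EF) can exploit this.

Let $\nabla f$ be $L$-Lipschitz, and let $d$ be a $\sigma$-strongly convex prox-function with Bregman divergence $\Delta$. Suppose $f$ and $\Psi$ have strong convexity constants $\lambda_1$ and $\lambda_2$ relative to $d$, and put $\lambda=\lambda_1+\lambda_2$. The main theorem of [1] says that their $\infty$-memory method satisfies, for every feasible $y$ and $k\ge1$,

$$J(x_k)-J(y)\le \Delta(y,x_0)\min\left\{\frac{4L}{\sigma(k+1)^2},\ \frac{L-\sigma\lambda_1}{\sigma}\Big(1+\sqrt{\frac{\sigma\lambda}{4L}}\Big)^{-2k+2}\right\}. \tag{2}$$

Their proof handles the two sources of strong convexity by different means. Its induction takes seven steps and carries gradient terms, values of $\Psi$, and three squared distances. The 1-memory method then requires a second such induction and a lemma from [2].

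Our observation is that neither the algorithm nor its proof needs to tell the two sources apart. The iterates depend only on the constants $\lambda$ and $K=L/\sigma-\lambda_1$ and on a lower model of $J$ as a whole. In effect, all strong convexity is moved from $f$ into $\Psi$, which is possible in any norm. The familiar Euclidean transfer [3, 4] goes the other way and needs $d$ to be smooth, which excludes the entropy.

The ingredients are known. Estimate functions and the square-root argument for their weights are due to Nesterov [2, 5], and the one-projection scheme goes back to Auslender and Teboulle [6] and Tseng [7]. Ito [8] and Stonyakin et al. [9] work with strongly convex lower models of a whole objective, and Ito and Fukuda [10] and Ito [8] treat both memory styles together. Merging distances by convexity of the squared norm comes from [1]. Our contribution is the reduction of the algorithms of [1] to a single model, and the proof that results.

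We know of no other proof for these iterates in this generality. A Euclidean 1-memory method of the same kind is analyzed in [11, Algorithm 20] through a weighted sum of inequalities. The shortest non-Euclidean proofs of comparable rates that we know are those of Gasnikov and Nesterov [12] and Diakonikolas and Guzmán [13]. Both concern the *similar triangles* rule, which queries the gradient at a different point. Our argument covers that rule too, and there it needs only three inequalities (Remark 1).

| Proof | Strong convexity in | Covers the iterates of [1] | The induction works with |
|---|---|---|---|
| [1] | $f$ and $\Psi$ | yes, by two inductions | $f,\ \nabla f,\ \Psi$ |
| [12, Section 3] | $f$ | no | $f,\ \nabla f,\ \Psi$ |
| [13, Section 2] | $\Psi$ | no | $f,\ \nabla f,\ \Psi$ |
| This paper | $f$ and $\Psi$ | yes, by one induction | one lower model |

*Table 1. Proofs of accelerated linear rates in general norms.*

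**Outline of the paper.** Section 2 establishes two elementary properties, and Section 3 uses them to prove (2). The proof of the main theorem is complete at Theorem 3. The rest of Section 3 treats backtracking and the duality gap, and Section 4 deduces the 1-memory theorem.

## 2. Preliminaries

We keep the setting of [1]. Fix a norm on $\mathbb R^p$. The function $\Psi$ is proper, lower semicontinuous and convex, with closed domain $Q$. The function $f$ is convex and differentiable on an open set containing $Q$, and $\|\nabla f(y)-\nabla f(x)\|^*\le L\|y-x\|$ on $Q$. The prox-function $d$ is differentiable, and for $x,y\in Q$,

$$\Delta(y,x):=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ \ge\ N(y-x),\qquad N(v):=\frac\sigma2\|v\|^2 .$$

Note that $N$ is convex and $N(tv)=t^2N(v)$. For the entropy one starts at a point with positive entries. All iterates then stay positive, and $d$ is differentiated only at positive points.

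### 2.1 Strong convexity relative to the prox-function

**Definition 1.** For $c\ge0$, a function $h:Q\to\mathbb R$ is *$c$-sc* if $h-cd$ is convex.

These constants add under nonnegative combinations, and $\Delta(\cdot,x)$ is $1$-sc. The subgradient definition used in [1] implies this one (Appendix A).

**Property 1.** *Let $h$ be $c$-sc, let $x,y\in Q$, and put $p_t=(1-t)x+ty$ for $t\in[0,1]$.*

*(i)* $(1-t)h(x)+t\,h(y)\ge h(p_t)+c\,t(1-t)N(y-x)$.

*(ii) If $x$ minimizes $h$, then* $h(y)\ge h(x)+c\,\Delta(y,x)$.

*Proof.* Since $h-c\Delta(\cdot,p_t)$ is convex,

$$(1-t)h(x)+t\,h(y)-h(p_t)\ \ge\ c(1-t)\Delta(x,p_t)+c\,t\,\Delta(y,p_t).$$

Bounding $\Delta$ below by $N$ gives (i). In (ii) the left side is at most $t(h(y)-h(x))$, so $h(y)-h(x)\ge c\Delta(y,p_t)$ for $t>0$. Let $t\downarrow0$, using that a differentiable convex function has a continuous derivative. ∎

**Assumption** (as in [1]). $f$ is $\lambda_1$-sc, $\Psi$ is $\lambda_2$-sc, and $L>\sigma\lambda_1$. We write

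$$\lambda:=\lambda_1+\lambda_2\ge0,\qquad K:=L/\sigma-\lambda_1>0.$$

### 2.2 The lower model

A gradient query at $u\in Q$ provides the function

$$m_u(y):=f(u)+\langle\nabla f(u),y-u\rangle+\lambda_1\Delta(y,u)+\Psi(y).$$

**Property 2.** *The model $m_u$ is $\lambda$-sc, and for all $y\in Q$,*

$$m_u(y)\le J(y)\le m_u(y)+K\,N(y-u). \tag{3}$$

*Proof.* The function $m_u-\lambda d$ equals $\Psi-\lambda_2d$ plus an affine function, so it is convex. Next,

$$J(y)-m_u(y)=\big[f(y)-f(u)-\langle\nabla f(u),y-u\rangle\big]-\lambda_1\Delta(y,u).$$

This is the excess of the convex function $f-\lambda_1d$ over its tangent at $u$, so it is nonnegative. Integrating the Lipschitz bound along $[u,y]$ shows that the bracket is at most $(L/\sigma)N(y-u)$. Since $\Delta(y,u)\ge N(y-u)$, the upper bound follows. ∎

The proof of (2) uses no further inequality about $f$ or $\Psi$.

## 3. ∞-memory AGM-EF

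When describing one iteration, we drop the index $k$ and mark the index $k+1$ by a prime. We also write $a=a_{k+1}$ and $u=u_{k+1}$.

> **Algorithm 1** (AGM-EF-$\infty$ of [1]). Choose $x_0=z_0\in Q$, and set $A_0=0$ and $\psi_0=\Delta(\cdot,x_0)$. For $k=0,1,\dots$:
>
> 1. Let $a>0$ solve $(a+A)(\lambda_1a+\lambda A+1)+a\lambda_2A=La^2/\sigma$, and set $A'=A+a$.
> 2. With $\tau_1=1+\lambda A$, $\tau_2=\lambda_1a$, $\tau_3=\lambda_2aA/A'$ and $\tau=\tau_1+\tau_2+\tau_3$, set
> $$u=\frac{a\tau_1z+(\tau A+\tau_3a)x}{\tau A'-\tau_2a}.$$
> 3. Set $\psi'=\psi+a\,m_u$ and $z'=\arg\min_Q\psi'$.
> 4. Set $x'=(Ax+az')/A'$.

Each $\psi_k$ is lower semicontinuous and $(1+\lambda A_k)$-sc, so it has a unique minimizer $z_k$.

We first remove $\lambda_1$ and $\lambda_2$ from Steps 1 and 2. Define two weights and the corresponding average:

$$B:=1+\lambda A,\qquad C:=\frac{\lambda aA}{A'},\qquad w:=\frac{Bz+Cx}{B+C}.$$

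Step 1 says $La^2/\sigma=\tau A'$. Subtracting $\lambda_1a^2=\tau_2a$ gives

$$Ka^2=\tau A'-\tau_2a=A'B+\lambda aA=A'(B+C). \tag{4}$$

So in Step 2 the coefficient of $z$ is $\frac a{A'}\cdot\frac B{B+C}$. The two coefficients there sum to one, and therefore

$$u=\frac{Ax+aw}{A'},\qquad x'-u=\frac a{A'}(z'-w). \tag{5}$$

In particular, all iterates lie in $Q$.

**Lemma 1.** *For all $k\ge0$ and $y\in Q$,*

$$A_kJ(x_k)\le\psi_k(y)\le\Delta(y,x_0)+A_kJ(y).$$

*Proof.* The second inequality holds because each iteration adds $a\,m_u\le aJ$ to $\psi$. The first is clear for $k=0$. Assume it for $k$, and write $m=m_u$. Then

$$\begin{aligned}
\psi'(z')&\overset{(a)}\ge A\,J(x)+a\,m(z')+B\,N(z'-z)\\
&\overset{(b)}\ge A'm(x')+C\,N(z'-x)+B\,N(z'-z)\\
&\overset{(c)}\ge A'm(x')+(B+C)\,N(z'-w)\\
&\overset{(d)}=A'\big[m(x')+K\,N(x'-u)\big]\ \ge\ A'J(x').
\end{aligned}$$

Step (a) is Property 1(ii) for the $B$-sc function $\psi$, together with the induction hypothesis. Step (b) is $J\ge m$ followed by Property 1(i) for $m$ with $t=a/A'$. Step (c) is convexity of $N$. The equality (d) follows from (4) and (5), and the last inequality is (3). Since $z'$ minimizes $\psi'$, the induction is complete. ∎

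**Lemma 2.** *For all $k\ge1$,*

$$\sqrt{KA_k}\ \ge\ \max\left\{\frac{k+1}2,\ \Big(1+\sqrt{\frac{\lambda}{4K}}\Big)^{k-1}\right\}.$$

*Proof.* Equation (4) gives $KA_1=1$ and $Ka^2\ge A'B$. Hence

$$\sqrt{A'}-\sqrt A\ \ge\ \frac a{2\sqrt{A'}}\ \ge\ \sqrt{\frac{B}{4K}}. \tag{6}$$

Iterating (6) with $B\ge1$ gives the first bound, and with $B\ge\lambda A$ gives the second. ∎

Dividing Lemma 1 by $A_k$ and applying Lemma 2 proves the main theorem.

**Theorem 3.** *For all $k\ge1$ and $y\in Q$, Algorithm 1 satisfies*

$$J(x_k)-J(y)\le\frac{\Delta(y,x_0)}{A_k}\le K\,\Delta(y,x_0)\min\left\{\frac4{(k+1)^2},\ \Big(1+\sqrt{\frac\lambda{4K}}\Big)^{-2k+2}\right\}.$$

*Since $K=(L-\sigma\lambda_1)/\sigma\le L/\sigma$, this implies (2).*

**Remark 1.** Step (b) remains valid for any $C\in[0,\lambda aA/A']$. So Theorem 3 holds for every such choice, provided $Ka^2=A'(B+C)$ and $u$ is defined by (5). Algorithm 1 takes the largest $C$, and hence the longest step. The choice $C=0$ gives $w=z$, which is the similar triangles rule. In that case step (c) disappears.

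### 3.1 Adaptive choice of the Lipschitz constant

The adaptive method of [1] runs each iteration with a trial value $L_{k+1}>\sigma\lambda_1$ in place of $L$. It increases this value until $A'J(x')\le\psi'(z')$, so Lemma 1 holds by construction.

The test is passed once $L_{k+1}\ge L$, because (3), and with it the chain in Lemma 1, remains true for a larger $K$. With $K_i=L_i/\sigma-\lambda_1$, we get $J(x_k)-J(y)\le\Delta(y,x_0)/A_k$, and (6) gives

$$\sqrt{A_k}\ge\max\left\{\frac1{\sqrt{K_1}}+\sum_{i=2}^k\frac1{2\sqrt{K_i}},\ \ \frac1{\sqrt{K_1}}\prod_{i=2}^k\Big(1+\sqrt{\frac\lambda{4K_i}}\Big)\right\}.$$

The corresponding product in [1] is printed without the factor $4$, although the proof given there produces it.

### 3.2 The duality gap

Suppose also that $f(y)=\max_{\alpha\in Q_2}\phi(y,\alpha)$ on $\mathbb R^p$, where $Q_2$ is compact and convex. Let $\phi$ be concave in $\alpha$, and differentiable and $\lambda_1$-sc in $y$. Write $\alpha(y)$ for a maximizer, and define

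$$D(\alpha):=\inf_{y\in Q}\{\phi(y,\alpha)+\Psi(y)\},\qquad \alpha_k:=\frac1{A_k}\sum_{i=1}^ka_i\,\alpha(u_i)\in Q_2 .$$

**Theorem 4.** *For all $k\ge1$,*

$$J(x_k)-D(\alpha_k)\le \frac1{A_k}\sup_{y\in Q}\Delta(y,x_0).$$

*Proof.* The difference $f-\phi(\cdot,\alpha(u))$ is nonnegative and vanishes at $u$, so the two functions have the same gradient there. Thus $m_u$ is also the lower model of $\phi(\cdot,\alpha(u))+\Psi$, and lies below it. By Lemma 1 and concavity, every $y\in Q$ satisfies

$$A_kJ(x_k)\le\Delta(y,x_0)+\sum_{i=1}^ka_im_{u_i}(y)\le\Delta(y,x_0)+A_k\big[\phi(y,\alpha_k)+\Psi(y)\big].$$

Bound $\Delta(y,x_0)$ by its supremum and take the infimum over $y$. ∎

## 4. 1-memory AGM-EF

Append the following step to every iteration of Algorithm 1 except the first.

> 5. Replace $\psi'$ by $\psi'(z')+(1+\lambda A')\,\Delta(\cdot,z')$.

By Property 1(ii), this can only lower $\psi'$. It keeps the minimizer, the minimum value and the strong convexity constant. Hence Lemmas 1 and 2 and Theorems 3 and 4 hold with unchanged proofs.

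We check that this is the 1-memory method of [1]. That method starts from $u_0\in Q$ with

$$c_0=L':=L/\sigma+\lambda_2=K+\lambda,\qquad q_0=m_{u_0}+K\Delta(\cdot,u_0),\qquad \bar x_0=\bar z_0=\arg\min q_0 .$$

Each iteration takes the positive root $t$ of $\bar\tau=Lt^2/\sigma$, where $\bar\tau$ is the sum of $\bar\tau_1=(1-t)c$, $\bar\tau_2=\lambda_1t$ and $\bar\tau_3=\lambda_2t(1-t)$. It queries the gradient at

$$u=\bar x+\frac{\bar\tau_1t}{\bar\tau-\bar\tau_2t}(\bar z-\bar x).$$

With $\bar z'$ and $v$ the minimizer and minimum value of $(1-t)q+t\,m_u$, it then sets

$$\bar x'=(1-t)\bar x+t\bar z',\qquad c'=(1-t)c+\lambda t,\qquad q'=v+c'\Delta(\cdot,\bar z').$$

Now run Algorithm 1 with Step 5 from $x_0=u_0$. The first iteration gives $A_1=1/K$, $\psi_1=A_1q_0$, $1+\lambda A_1=A_1c_0$ and $x_1=z_1=\bar x_0$. Whenever $\psi=Aq$ and $B=Ac$, the substitution $t=a/A'$ gives $\tau_i=A'\bar\tau_i$, and Steps 1–5 become the updates above. Therefore $\bar x_k=x_{k+1}$ and $q_k=\psi_{k+1}/A_{k+1}$ for all $k$.

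This yields the 1-memory theorem in the form stated in [1].

**Theorem 5.** *Let $\rho_k=\min\{(1-\sqrt{\lambda/L'})^k,\ 4/(k+2)^2\}$. For all $k\ge1$ and $y\in Q$,*

$$J(\bar x_k)-J(y)\le\rho_k\big(q_0(y)-J(y)\big)\le\rho_k\,K\,\Delta(y,u_0).$$

*Proof.* Each iteration raises $\psi$ by at most $aJ$, so Lemma 1 gives

$$A_{k+1}J(\bar x_k)\le\psi_{k+1}(y)\le A_1q_0(y)+(A_{k+1}-A_1)J(y).$$

By (3), $0\le q_0-J\le K\Delta(\cdot,u_0)$. It therefore suffices to show $A_1/A_{k+1}\le\rho_k$.

Lemma 2 gives the bound $4/(k+2)^2$. Adding $\lambda a^2$ to (4) gives $L'a^2=A'(1+\lambda A')\ge\lambda A'^2$. Hence $A/A'=1-a/A'\le1-\sqrt{\lambda/L'}$, which gives the other bound. ∎

Since $1/A_{k+1}=K\prod_{i=1}^k(1-t_i)$, Theorem 4 also gives the 1-memory duality gap bound of [1], with $K$ in place of $L/\sigma$.

## 5. Discussion

The proof explains the coefficients of Algorithm 1. The old estimate function supplies curvature $B$ around $z$, and averaging the new model supplies curvature $C$ around $x$. Together they supply $B+C$ around $w$. Equation (4) selects the longest step for which this covers the error of the model.

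The two methods of [1] also turn out to share one sequence of weights, so the difference between their published rates comes from the analysis alone. In particular, the $\infty$-memory method also satisfies

$$J(x_k)-J(y)\le K\big(1-\sqrt{\lambda/L'}\big)^{k-1}\Delta(y,x_0).$$

## Appendix A. The Two Definitions of Strong Convexity

In [1], a convex function $h$ is called $c$-sc when

$$h(y)\ge h(x)+\langle g,y-x\rangle+c\Delta(y,x)\quad\text{for all }x,y\text{ and all }g\in\partial h(x).$$

Thus $h-cd$ has an affine minorant touching it at every point where $h$ has a subgradient. It follows that $h-cd$ is convex on any convex set of such points. For $h=f$, this covers all of $Q$.

For $h=\Psi$ we use two standard facts about a proper lower semicontinuous convex function with domain $Q$ [14, Theorems 23.4, 6.1 and 7.5]:

- It has a subgradient at every point of the relative interior $\operatorname{ri}Q$.
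- If $x\in Q$ and $p\in\operatorname{ri}Q$, then $(1-\epsilon)x+\epsilon p\in\operatorname{ri}Q$ for $0<\epsilon\le1$, and the value there tends to the value at $x$ as $\epsilon\downarrow0$.

The first fact makes $\Psi-\lambda_2d$ convex on $\operatorname{ri}Q$. The second, with continuity of $d$, extends the convexity inequality to $Q$.
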